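# To memorize m patterns, a sigmoid network of any size needs total weight of order log m log log m

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the capacity of the class of sigmoid networks defined by a weight penalty alone, with no limit on width or depth. Take all feed-forward networks of tanh units on $[-1,1]^n$ in which the magnitudes of all the weights add up to at most $R$. For fixed $n$, and at every fixed scale below 1, the fat-shattering dimension of this class is
$$\exp\left((1+o(1))\,\frac{R}{3e\log_3 R}\right).$$
If the depth is limited to $\ell$, the dimension grows like $R$ to the power $(1+o(1))\,\ell/(3\log_3\ell)$. The known bounds, which are based on products of norms, are $e^{\Theta(R)}$ and $R^{\Theta(\ell)}$, and the true capacity is smaller than every fixed power of them. Corresponding results, with exact constants, hold for the penalty $\sum|w|^p$ whenever $0<p<2$. They fail for $p=2$, the penalty used in weight decay. As a consequence, the least total weight needed to compute a typical Boolean function of $n$ variables with a fixed margin is asymptotic to $(3e\ln 2)\,n\log_3 n$.

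## 1 Introduction

Bartlett [2] showed that the generalization performance of a sigmoid network can be bounded in terms of the size of its weights, however many weights there are. His bound assumes a fixed depth and a bound on the weights of each unit, and he offered it as support for training methods that penalize large weights. Such methods control a different quantity: a single sum, taken over the whole network. This suggests asking how many patterns a sigmoid network can fit when that sum is the only thing constrained.

Later work improved the bound of [2] to one that scales with a product of norms, one for each layer [1, 3, 4, 6, 11, 13]. If a total weight of $R$ is shared among $\ell$ layers, the product can be as large as $(R/\ell)^\ell$, and for the worst depth this is about $e^{R/e}$. The resulting sample size bounds are exponential in $R$. For rectified linear units this is the right order. We show that for sigmoid units it is not, and we find the correct asymptotics.

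The answer has a simple explanation. Only about $R$ units can have substantial weights. The others are almost linear, but the cubic term of tanh lets them multiply signals in threes. Three families of $m^{1/3}$ signals can be multiplied to give $m$ independent signals. The units that do this must have weights of order $1/m$, so they attenuate the product by $m^{-3}$. Producing the three smaller families in the same way costs another factor $m^{-3}$ in all, and so on for about $\log_3\ln m$ levels. A chain of units with weight $e$ restores the amplitude, at a price of $e$ for each factor of $e$. The total weight is about $3e\ln m\log_3\ln m$. Most of our work goes into proving that no architecture does better.

Section 2 gives an upper bound on covering numbers. Section 3 gives a matching construction and deduces the main results. Section 4 contains the proofs.

## 2 Notation and bounds on covering numbers

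The input space is $X=[-1,1]^n$. A *network* is a finite list of units. Unit $j$ outputs $\tanh(u_j)$. Its net input $u_j$ is an offset $\theta_j$ plus a linear combination, with weight vector $w_j$, of the inputs and the outputs of earlier units. The last unit gives the output of the network. As in [2], connections may skip layers. The *depth* is the largest number of units on a directed path of nonzero weights.

For $p>0$, the *penalty* of a network is
$$\sum_j\left(|\theta_j|^p+\|w_j\|_p^p\right).$$
Let $H_p(R)$ be the class of functions on $X$ computed by networks with penalty at most $R$. Let $H_p(R,\ell)$ be the subclass for which the depth is also at most $\ell$.

For a unit or input $j$, take each directed path from $j$ to the output unit, multiply the magnitudes of its weights, and add the results. Call this the *path sum* of $j$; for the output unit it is 1. The *gain* of the network is the largest path sum of a unit. Since tanh is 1-Lipschitz, an error of $\eta$ in the output of one unit changes the output of the network by at most $\eta$ times the gain.

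A class $H$ *$\gamma$-shatters* points $x_1,\dots,x_m$ if there are numbers $r_i$ such that, for every $y\in\{-1,1\}^m$, some $h\in H$ has $y_i(h(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $m$ is the fat-shattering dimension $\mathrm{fat}_H(\gamma)$. Let $\mathcal N(H,\epsilon)$ be the size of the smallest set of functions that approximates every member of $H$ to within $\epsilon$, uniformly on $X$. The $2^m$ functions that witness shattering are at mutual distance at least $2\gamma$, so
$$\mathrm{fat}_H(\gamma)\le\log_2\mathcal N(H,\gamma/2).\tag{1}$$
We write $a\sim b$ when $a/b\to1$.

**Theorem 1** *Let $0<p<2$, $R\ge1$, $G\ge1$ and $0<\epsilon<1$. Let $H$ be the class of functions computed by networks, of any size and with any offsets, that have gain at most $G$ and satisfy $\sum_j\|w_j\|_2^p\le R$. Put $\Lambda=\ln(G/\epsilon)/\ln(2nR)$. Then, as $\Lambda\to\infty$,*
$$\log_2\mathcal N(H,\epsilon)\le\left(\frac G\epsilon\right)^{(p+o(1))/(3\log_3\Lambda)},$$
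*where the $o(1)$ term depends only on $p$ and $\Lambda$.*

### 2.1 Comments

Since $\|w\|_2\le\|w\|_p$, the theorem applies to networks with penalty at most $R$. For $p=1$ it also covers the group lasso. Because the offsets are free, it applies to logistic units after a rescaling.

The bounds in [1, 3, 4, 6, 11] give sample sizes that grow at least like $(G/\epsilon)^2$, with a product of layer norms or a path norm in the role of $G$. Taheri, Xie and Lederer [13] treat the total $\ell_1$ penalty directly, and their bound is also of product type. Theorem 1 replaces the exponent 2 by one that tends to zero. Those bounds use only a Lipschitz condition or homogeneity of the activation function, and this is not enough for such an improvement (see Section 3.1).

The condition $\Lambda\to\infty$ is needed. If $n=m$, a single unit with weights $\pm m^{-1/p}$, followed by amplification by a factor of about $m^{1/p}$, shatters the $m$ coordinate vectors. So when $n$ is a power of $G$, the capacity is a power of $G$ too.

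Analyticity of the activation function has been used before. Zhang, Lee and Jordan [16] expand smooth networks in power series in order to embed them in a kernel space. Wang, Wang and Ziyin [15] compress a fixed analytic network, under the assumption that it is holomorphic on a complex ball containing the input domain. Networks of large gain need not satisfy that assumption. Our proof uses tree tensor formats and their minimal ranks, which come from numerical analysis [7, 8] and were related to deep networks in [5]. Its main step is an inequality between these ranks and the weight penalty.

## 3 The capacity of networks with a given total weight

The next theorem shows how to fit arbitrary labels with a very small penalty and a very small margin. The main results follow by amplifying the margin and comparing with Theorem 1.

**Theorem 2** *There is a constant $C$ for which the following holds. Let $0<p<2$, let $b\ge2$ and $r\ge1$ be integers, and put*
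$$K=3^r,\qquad m=b^K,\qquad \epsilon=m^{-16-(3r+1)/p}.$$
*In each of the cases below there is a set $S\subseteq X$ of $m$ points such that, for every $y:S\to\{-1,1\}$, some network of depth at most $K+r+1$ outputs $y(x)\tanh\epsilon$ at every $x\in S$.*

*(a) For any $n\ge1$, with penalty at most $CKb^6$.*

*(b) For $n\ge Kb$, with penalty at most $CK$.*

*(c) For $b=2^s$ and $n=Ks$, with $S=\{-1,1\}^n$ and penalty at most $CKb^6$.*

The price of amplification is described by a constant $\beta_p$. Let $q=\infty$ if $p\le1$, and $q=p/(p-1)$ if $1<p\le2$. Define
$$\beta_p=\sup_{a>0}\frac{p\,\ln\|(1,a)\|_q}{a^p}.$$
This is positive and finite. For $p\le1$ it equals $1/e$.

**Corollary 3** *Fix $0<p<2$ and $0<\gamma<1$. If $R$ and $n$ vary so that $R/\ln(2n)\to\infty$, then*
$$\ln\mathrm{fat}_{H_p(R)}(\gamma)\sim\frac{\beta_pR}{3\log_3\bigl(R/\ln(2n)\bigr)}.$$

When the depth is limited, the leading term does not depend on $p$.

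**Corollary 4** *Fix $0<p<2$ and $0<\gamma,\eta<1$. If $\ell$ is sufficiently large, then for each $n$ and all sufficiently large $R$,*
$$R^{(1-\eta)\ell/(3\log_3\ell)}\le\mathrm{fat}_{H_p(R,\ell)}(\gamma)\le R^{(1+\eta)\ell/(3\log_3\ell)}.$$

We also obtain an analogue, for total weight, of Shannon's theorem on the circuit size of typical Boolean functions [12]. Say that $h$ computes $f:\{-1,1\}^n\to\{-1,1\}$ with margin $\gamma$ if $f(x)h(x)\ge\gamma$ for all $x\in\{-1,1\}^n$.

**Corollary 5** *Fix $0<p<2$ and $0<\gamma,\eta<1$, and let $R_n=(3\ln2/\beta_p)\,n\log_3n$. For large $n$, every Boolean function of $n$ variables is computed with margin $\gamma$ by a member of $H_p((1+\eta)R_n)$. The fraction that are computed with margin $\gamma$ by a member of $H_p((1-\eta)R_n)$ tends to zero.*

The restriction to $p<2$ cannot be relaxed.

**Theorem 6** *Fix $n$ and $0<\gamma<1$. Then $\ln\mathrm{fat}_{H_2(R)}(\gamma)=\Theta(R)$ as $R\to\infty$. For $\ell\ge4$ and $R$ sufficiently large in terms of $\ell$, we have $\mathrm{fat}_{H_2(R,\ell)}(\gamma)=R^{\Theta(\ell)}$. If $p>2$, then $\mathrm{fat}_{H_p(R,4)}(\gamma)=\infty$ for every $R>0$.*

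The last statement is the sigmoid version of an observation of Neyshabur, Tomioka and Srebro [11], and the proof uses their device of duplicating units.

### 3.1 Comments

Corollary 3 gives a sharp threshold for generalization. By Theorem 1 of [2], with probability $1-\delta$ over $m$ examples, every $h\in H$ has misclassification probability at most the fraction of examples with $y_ih(x_i)<\gamma$, plus
$$O\left(\sqrt{\bigl(\mathrm{fat}_H(\gamma/16)\log^2m+\log(1/\delta)\bigr)/m}\right).$$
Fix $n$, and put $R^*=(3/\beta_p)\ln m\log_3\ln m$. For $H=H_p((1-\eta)R^*)$, this term tends to zero like a power of $m$. On the other hand, $H_p((1+\eta)R^*)$ fits all labellings of some $m^{1+\eta-o(1)}$ points with margin $\gamma$. Under the uniform distribution on those points, it contains a network that has margin $\gamma$ on the whole sample and misclassification probability tending to 1.

It is often said, for instance in [2], that a sigmoid network with small weights behaves like a linear network. Our results measure the error in this approximation. Take $p=1$ and fix $n$.

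- If tanh is replaced by $\max(-1,\min(1,u))$, every unit with $|\theta_j|+\|w_j\|_1\le1$ is exactly affine. Eliminating such hidden units leaves at most $R+1$ units and does not increase their $\ell_1$ norms. Rounding the remaining weights to $O(R)$ bits shows that the capacity is polynomial in $R$.
- With rectified linear units, $O(m)$ units with weights of size $O(1/m)$ fit any labels on $m$ equally spaced points with margin $m^{-3}$. A chain of $O(\log m)$ doublings restores the margin, so the capacity is exponential in $R$. Related lower bounds appear in [11].

The capacity for tanh lies strictly between these two. Its superpolynomial growth comes from the cubic term, in units whose weights are extremely small.

Since Theorem 1 places no restriction on offsets, Corollaries 3–5 are unchanged if the offsets are left out of the penalty. All of these results are asymptotic, and the error terms decay slowly. We have not determined the exponent of $R$ at any particular depth, or the constant in the case $p=2$.

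## 4 Proofs

### 4.1 Proof of Theorem 1

In this subsection $\Lambda$ is large, and implied constants depend only on $p$. Put
$$\alpha=1/p-1/2>0,\qquad \kappa=\min(\alpha,1)/2,\qquad B=25^{1/\kappa}.$$
Define $Q$ and $\lambda$ by
$$Q=\left\lceil(2nR)^{\ln^2\Lambda}\right\rceil,\qquad (B/Q)^\lambda=\frac{\epsilon}{GQ^4}.$$
Then $Q$ eventually exceeds every fixed power of $2nR$, and
$$\lambda\ln Q\sim\ln(G/\epsilon),\qquad\lambda\sim\Lambda/\ln^2\Lambda.\tag{2}$$

The plan is to treat the outputs of the units with the largest weights as free variables, to expand the rest of the network as a sum over trees, and to count the parameters in each tree.

Fix a network, and add units with zero weights if necessary so that it has more than $Q$ hidden units. Rank the hidden units in nonincreasing order of $a_j=\|w_j\|_2$. The first $Q$ of them, together with the output unit, are *heavy*. The rest are *light*. For $i\ge0$, *block $i$* consists of the light units with rank in $(Q^{i+1},Q^{i+2}]$. Put $v=n+Q+1\le2Q$.

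A unit in block $i$ has $a_j^p\le R/Q^{i+1}$. So for each integer $d\ge1$, the sum of $a_j^{2d}$ over the block is at most $R\,(R/Q^{i+1})^{2d/p-1}$. It follows that
$$2v^{(d-1)/2}\Bigl(\sum_{j\in\text{block }i}a_j^{2d}\Bigr)^{1/2}\le\bigl(2R^{1/p}Q^{-\alpha}\bigr)^dQ^{-(d/p-1/2)i}\le Q^{-(d/p-1/2)i-\alpha d/2}.\tag{3}$$

Regard the inputs and the outputs of the heavy units as a free variable $z\in[-1,1]^v$. The outputs of the light units are then functions of $z$. Let $y(z)$ be the vector that consists of $z$ followed by these outputs, each minus its value at $z=0$. Every unit has net input
$$u_j(z)=u_j(0)+w_j\cdot y(z).$$
For a light unit $j$,
$$y_j=\tanh\bigl(u_j(0)+w_j\cdot y\bigr)-\tanh u_j(0).\tag{4}$$
Given $z$, these equations have a unique solution, because the network has no cycles. On the strip $|\mathrm{Im}\,u|\le1$ we have $|\tanh u|\le\tan1<2$. So if $|w_j\cdot y|<1$, the right side of (4) equals $\sum_{d\ge1}c_{jd}(w_j\cdot y)^d$, where $|c_{jd}|\le2$ by Cauchy's estimate.

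A *tree* will mean a finite rooted ordered tree in which each internal node $\nu$ has $d_\nu\ge1$ children and two integer labels $i_\nu,s_\nu\ge0$. A single leaf counts as a tree. Let $D(\tau)$ be the number of leaves of $\tau$, and define
$$\mathrm{cost}(\tau)=\sum_{\nu\text{ internal}}\left[\Bigl(\frac{d_\nu}p-\frac12\Bigr)i_\nu+\frac{s_\nu}2+\frac{\alpha d_\nu}2\right].$$
Since $d/p-1/2\ge\alpha d$, the cost is at least $\kappa N$, where $N=\sum_\nu(i_\nu+s_\nu+d_\nu)$.

A tree can be encoded by listing its nodes in preorder, writing $i_\nu,s_\nu,d_\nu$ in unary with three different letters, and ending each node with a fourth letter. The word has length at most $2N+1$. Hence at most $5B^\mu$ trees have cost at most $\mu$. Summing over unit intervals of cost, and using $Q\ge2B$, gives
$$\sum_{\mathrm{cost}(\tau)\ge\mu}Q^{-\mathrm{cost}(\tau)}\le10B(B/Q)^\mu\qquad(\mu\ge0).\tag{5}$$

To each tree we attach a linear map $\Phi_\tau$ from $(\mathbb R^v)^{\otimes D(\tau)}$ to the space containing $y$. For a single leaf, $\Phi_\tau$ is the inclusion of $\mathbb R^v$ as the first $v$ coordinates. Otherwise, let the root have labels $i,s$ and subtrees $\tau_1,\dots,\tau_d$. Let $\Psi$ be the matrix whose row $j$ is
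$$c_{jd}\,(w_j^T\Phi_{\tau_1})\otimes\cdots\otimes(w_j^T\Phi_{\tau_d})$$
for $j$ in block $i$, and whose other rows are zero. Fix a singular value decomposition of $\Psi$, the same for all $s$, and number the nonzero singular values $1,2,\dots$ in nonincreasing order. Let $P_s$ be the orthogonal projection onto the left singular vectors whose numbers lie in $[Q^s,Q^{s+1})$. Define $\Phi_\tau=P_s\Psi$, and put
$$y_\tau(z)=\Phi_\tau z^{\otimes D(\tau)}.$$

**Lemma 7** *For $z\in[-1,1]^v$, we have $\|y_\tau(z)\|_2\le\sqrt v\,Q^{-\mathrm{cost}(\tau)}$ and $y(z)=\sum_\tau y_\tau(z)$.*

*Proof.* Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The singular value of $\Psi$ numbered $Q^s$ is at most $Q^{-s/2}\|\Psi\|_F$. Therefore
$$\|\Phi_\tau\|\le Q^{-s/2}\cdot2\Bigl(\sum_{j\in\text{block }i}a_j^{2d}\Bigr)^{1/2}\prod_{k=1}^d\|\Phi_{\tau_k}\|.$$
Now $D(\tau)-1=(d-1)+\sum_k(D(\tau_k)-1)$. So (3) and induction give
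$$v^{(D(\tau)-1)/2}\|\Phi_\tau\|\le Q^{-\mathrm{cost}(\tau)}.$$
Since $\|z\|_2\le\sqrt v$, the first claim follows.

By (5), $\sum_\tau\|y_\tau\|_2\le10B\sqrt v$. Let $\hat y=\sum_\tau y_\tau$. Its first $v$ coordinates are $z$. For a light unit $j$,
$$\sum_\tau|w_j\cdot y_\tau|\le(R/Q)^{1/p}\cdot10B\sqrt{2Q}<1.$$
The series below therefore converges absolutely, and $\sum_sP_s\Psi=\Psi$ gives
$$\hat y_j=\sum_{d\ge1}c_{jd}\sum_{\tau_1,\dots,\tau_d}\ \prod_{k=1}^d(w_j\cdot y_{\tau_k})=\sum_{d\ge1}c_{jd}(w_j\cdot\hat y)^d.$$
Thus $\hat y$ satisfies (4), and $\hat y=y$. ∎

The next lemma is the main step.

**Lemma 8** *There is a number $\pi^*\sim p\lambda/(3\log_3\lambda)$, depending only on $p$ and $\lambda$, with the following property. For each tree $\tau$ of cost at most $\lambda$, there is a list of $\exp\bigl(O(\lambda^2Q^{\pi^*}\ln Q)\bigr)$ functions on $[-1,1]^v$, independent of the network, that approximates to within $Q^{-\lambda}$ every function $F(z)=w\cdot y_\tau(z)$ with $\|w\|_2\le1$.*

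*Proof.* If $\tau$ is a single leaf, round the $v$ coefficients of $F$. Otherwise, put the zero function on the list and assume $F\ne0$.

*Representing $F$ by tensors.* Give the root an extra, dangling edge, so that every internal node $\nu$ meets exactly $d_\nu+1$ edges. Call an edge *internal* if it joins two internal nodes. For such an edge $e$, let $s_e$ be the $s$-label of the child.

A *representation* of $F$ assigns a dimension $r_e$ to each edge and a tensor $T_\nu\in\bigotimes_{e\ni\nu}\mathbb R^{r_e}$ to each internal node. Leaf edges have dimension $v$, and the dangling edge has dimension 1. Contracting the tensors along the internal edges, with $z$ placed on every leaf edge, must give $F(z)$. Call the representation *admissible* if

1. $\|T_\nu\|_F\le1$, and $T_\nu$ is a sum of at most $Q^{i_\nu+2}$ tensor products of vectors of norm at most 2;
2. $r_e\le Q^{s_e+1}$ for every internal edge $e$.

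An admissible representation exists. Write the projection used at $\nu$ as $U_\nu U_\nu^T$, where $U_\nu$ has at most $Q^{s_\nu+1}$ orthonormal columns. For a leaf, let $U_\nu$ be the inclusion of $\mathbb R^v$. If $\nu$ has children $\nu_1,\dots,\nu_d$, take
$$T_\nu=\sum_{j\in\text{block }i_\nu}\bigl(c_{jd}U_\nu^T\mathbf 1_j\bigr)\otimes\bigl(U_{\nu_1}^Tw_j\bigr)\otimes\cdots\otimes\bigl(U_{\nu_d}^Tw_j\bigr),$$
where $\mathbf 1_j$ is the $j$th coordinate vector. At the root, replace $U_\nu^T$ by $w^TU_\nu U_\nu^T$. These maps have norm at most 1, so $\|T_\nu\|_F\le2(\sum_ja_j^{2d})^{1/2}\le1$ by (3). The other conditions are immediate.

*Minimal dimensions.* Choose an admissible representation that minimizes $\sum_er_e$. For an internal edge $e$ and either of its endpoints $\nu$, view $T_\nu$ as a matrix with $r_e$ rows. Let the columns of $V$ be an orthonormal basis for its column space. Applying $V^T$ along $e$ to the tensors at both ends preserves $F$ and admissibility. By minimality, the matrix has rank $r_e$.

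This rank is at most the number of columns, and it is also at most $Q^{i_\nu+2}$. Writing $k_e=\log_Qr_e$, we conclude that at both endpoints $\nu$ of an internal edge $e$,
$$k_e\le\sum_{e'\ni\nu,\ e'\ne e}k_{e'},\qquad i_\nu\ge(k_e-2)_+,\qquad s_e\ge(k_e-2)_+.\tag{6}$$
All other edges have $k_e\le2$.

*The cost of a large dimension.* Put $c=3/(p\ln3)$ and
$$t(k)=c\int_0^k\max\{0,\ln(u/2)\}\,du.$$
This function is convex and nondecreasing, it vanishes on $[0,2]$, and it satisfies $t(k)\ge ck\ln(k/6)$. Over the positive integers, $(\ln d)/d$ is largest at $d=3$. Hence the derivative of $t(k)-d\,t(k/d)$ with respect to $k$ is at most $c\ln d\le d/p$. This difference vanishes for $k\le2$, so
$$t(k)\le d\,t(k/d)+\frac dp(k-2)_+\qquad(d=1,2,\dots).\tag{7}$$

Charge $(d_\nu/p-1/2)i_\nu$ to each internal node $\nu$, and $s_e/2$ to each internal edge $e$. The total charge is at most $\lambda$. A *branch* at an edge $e$ consists of $e$ and everything on one side of it. Either side is allowed, including the one that contains the root.

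We claim that every branch at $e$ has charge at least $t(k_e)$. This is trivial if $e$ is not internal. Otherwise let $\nu$ be the endpoint of $e$ in the branch, and let $d=d_\nu$. By (6), the charges of $e$ and $\nu$ add up to at least $(d/p)(k_e-2)_+$. The rest of the branch consists of smaller branches at the $d$ other edges $e'$ of $\nu$. By induction, convexity and (6), their total charge is at least
$$\sum_{e'}t(k_{e'})\ge d\,t(k_e/d).$$
The claim now follows from (7).

*Counting parameters.* Fix an internal node $\nu$, and put $d=d_\nu$ and $\pi=\sum_{e\ni\nu}k_e$. Thus $T_\nu$ has $Q^\pi$ entries. The $d+1$ branches that lead away from $\nu$ are disjoint, so
$$\lambda\ge\sum_{e\ni\nu}t(k_e)\ge(d+1)\,t\Bigl(\frac\pi{d+1}\Bigr)\ge c\pi\ln\frac{\pi}{6(d+1)}.$$

Suppose $d\le\ln^2\lambda$. Then either $\pi\le\lambda/\ln^2\lambda$, or the last logarithm is at least $(1-o(1))\ln\lambda$. In both cases $\pi\le\pi^*$, for a suitable
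$$\pi^*\sim\frac{\lambda}{c\ln\lambda}=\frac{p\lambda}{3\log_3\lambda}.$$
For such nodes we use the entries of $T_\nu$ as parameters.

Suppose instead that $d>\ln^2\lambda$. The charge of $\nu$ is at least $\alpha d\,i_\nu$, so $i_\nu\le\lambda/(\alpha\ln^2\lambda)$. Every edge at $\nu$ has $r_e\le Q^{i_\nu+2}$. For such nodes we use the entries of the vectors in condition 1 as parameters. There are at most $(d+1)Q^{2i_\nu+4}\le(d+1)Q^{\pi^*}$ of them.

Since $\sum_\nu(i_\nu+s_\nu+d_\nu)=O(\lambda)$, there are $O(\lambda Q^{\pi^*})$ parameters in all, each in $[-2,2]$. There are $Q^{O(\lambda)}$ choices for the dimensions $r_e$. Given these dimensions, $F(z)$ is a fixed sum of $Q^{O(\lambda)}$ terms, each a product of $O(\lambda)$ parameters and coordinates of $z$. Rounding each parameter to $O(\lambda\ln Q)$ bits therefore changes $F$ by at most $Q^{-\lambda}$. The rounded functions form the required list. ∎

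We can now finish the proof of the theorem. Put $\eta=Q(B/Q)^\lambda=\epsilon/(GQ^3)$. By Lemma 7, a heavy unit $j$ has net input
$$u_j(z)=u_j(0)+\sum_\tau w_j\cdot y_\tau(z),\qquad\|w_j\|_2\le R^{1/p}.$$
Discard the trees of cost greater than $\lambda$, and apply Lemma 8 to the others. By (5), the error is at most
$$R^{1/p}\bigl(10B\sqrt v+5\bigr)(B/Q)^\lambda\le\eta.$$

The sum over trees has magnitude at most $10BR^{1/p}\sqrt v\le Q$. So truncating $u_j(0)$ to magnitude at most $Q+\ln(1/\eta)$ changes the output of the unit by at most $\eta$. Then round $u_j(0)$ to a multiple of $\eta$. In this way the output of each heavy unit, as a function of $z$, is approximated to within $3\eta$ by a $[-1,1]$-valued function from a fixed list. The logarithm of the length of this list is $O(B^\lambda\lambda^2Q^{\pi^*}\ln Q)$.

The true output of a heavy unit depends only on $x$ and the outputs of earlier heavy units. Evaluate the approximations in network order, giving each one $x$, the values already computed, and zeros in the remaining coordinates. The result is what the original network would compute if an error of at most $3\eta$ were added to the output of each heavy unit. It is therefore within $3\eta(Q+1)G\le\epsilon$ of the true output.

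The approximating function is determined by $Q+1$ choices from the list. Hence
$$\ln\log_2\mathcal N(H,\epsilon)\le\pi^*\ln Q+O(\lambda+\ln Q).$$
The second term is negligible compared with the first, since $\pi^*\to\infty$ and $\ln Q/\ln\lambda\to\infty$. By (2), the first term is asymptotic to $p\ln(G/\epsilon)/(3\log_3\Lambda)$. ∎

### 4.2 Proof of Theorem 2

We use two known devices: extracting digits by iterating an expanding map (compare [9, 14]), and multiplying signals by taking finite differences of the activation function (see [10]).

The points of $S$ will be indexed by words $\omega\in\{1,\dots,b\}^K$. The first step is to construct points $x(\omega)$ and functions $\phi_{k,a}$, for $1\le k\le K$ and $1\le a\le b$, with the following properties.

- The value $\phi_{k,a}(x(\omega))$ depends only on $\omega_k,\dots,\omega_K$.
- This value is within $1/(2b)$ of 1 if $\omega_k=a$, and within $1/(2b)$ of 0 otherwise.
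- Each $\phi_{k,a}$ is a combination, with coefficients in $[-1,1]$, of at most two terms. Each term is an input, the output of a unit, or the constant 1. Different values of $k$ use different inputs and units.

In case (b), let $x(\omega)$ have a 1 in coordinate $(k-1)b+\omega_k$ for each $k$, and zeros elsewhere. The functions $\phi_{k,a}$ are input coordinates.

In case (c), split $x$ into $K$ strings $x^{(k)}$ of length $s$, and identify the digits with $\{-1,1\}^s$. Take
$$\phi_{k,a}=\tfrac12+\tfrac12\tanh\bigl(2b(a\cdot x^{(k)}-s+1)\bigr).$$
The error is at most $e^{-4b}$, and the penalty is $O(Kb^5)$.

In case (a), we use only the first input. Put $g_\theta(x)=\tanh(8b^2(x-\theta))$. This is within $2e^{-4b}$ of the sign of $x-\theta$ whenever $|x-\theta|\ge1/(4b)$. Define
$$I_a=\Bigl[\frac{a-3/4}b,\frac{a-1/4}b\Bigr],\qquad\phi_a=\frac{g_{(a-1)/b}-g_{a/b}}2,\qquad f=-\frac12+\sum_{a=1}^b\bigl(g_{(a-1/2)/b}-g_{a/b}\bigr).$$
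On $I_1\cup\dots\cup I_b$, the function $\phi_a$ is within $2e^{-4b}\le1/(2b)$ of the indicator of $I_a$. At the left and right ends of each $I_a$, the function $f$ is within $4be^{-4b}<1/2$ of $-1/2$ and $3/2$ respectively. So $f(I_a)\supseteq[0,1]$.

Given $\omega$, put $\xi_{K+1}=0$. For $k=K,\dots,1$, let $\xi_k$ be the least point of $I_{\omega_k}$ with $f(\xi_k)=\xi_{k+1}$. Then $\xi_k$ depends only on $\omega_k,\dots,\omega_K$. Take $x(\omega)=\xi_1$, and let $\phi_{k,a}$ be $\phi_a$ composed with $k-1$ iterations of $f$. These functions are computed by $K$ layers of $2b+1$ units. Each layer has $O(b^2)$ weights and offsets of size $O(b^2)$, so the penalty is $O(Kb^6)$.

The second step is common to all three cases. Define
$$\mu(u_1,u_2,u_3)=-\frac18\sum_{\sigma,\sigma'\in\{-1,1\}}\sigma\sigma'\tanh(u_1+\sigma u_2+\sigma'u_3).$$
For $|u|\le1$ we have $|\tanh u-u+u^3/3|\le2|u|^5/15$. It follows that
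$$|\mu(u_1,u_2,u_3)-u_1u_2u_3|\le17\max_i|u_i|^5\qquad\text{if }\max_i|u_i|\le1/3.\tag{8}$$

For $0\le j\le r$, divide the $K$ digit positions into consecutive *groups* of length $3^j$. Put
$$N_j=b^{3^j},\qquad A_j=N_j^{-13-3j/p},\qquad\rho_0=2,\qquad\rho_{j+1}=2\rho_j^3.$$
Then $\sqrt2\rho_j=(2\sqrt2)^{3^j}$, so $\rho_j\le N_j^2$.

For each group at level $j$ we construct $N_j$ functions, called its *features*. Their values on $S$ depend only on the digits in the group and the later digits. For each choice of the later digits, these values form an $N_j\times N_j$ matrix, with rows indexed by the digits in the group. We maintain the property that all singular values of all these matrices lie in
$$[A_j/\rho_j,\ A_j\rho_j].\tag{9}$$

At level 0 the features are $A_0\phi_{k,a}$. Each matrix is $A_0(I+E)$ with $\|E\|\le1/2$, so (9) holds.

A group at level $j+1$ consists of three groups at level $j$. Put $\delta=N_{j+1}^{-1/p}$, so that $A_{j+1}=(\delta A_j)^3$. The new features are $\mu(\delta\psi_1,\delta\psi_2,\delta\psi_3)$, where $\psi_i$ ranges over the features of the $i$th smaller group.

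Consider first the exact products $\psi_1\psi_2\psi_3$. Let $\omega^1,\omega^2,\omega^3$ be the digits in the three groups, and fix the later digits. The matrix of products has entries
$$M_1^{\omega^2,\omega^3}[\omega^1,\psi_1]\;M_2^{\omega^3}[\omega^2,\psi_2]\;M_3[\omega^3,\psi_3],$$
where each $M_i$ satisfies (9). This matrix is a product of three matrices, which successively replace the index $\psi_3$ by $\omega^3$, then $\psi_2$ by $\omega^2$, then $\psi_1$ by $\omega^1$. After reordering indices, each factor is block diagonal with blocks that satisfy (9). So the matrix of the functions $\delta^3\psi_1\psi_2\psi_3$ has its singular values in $[A_{j+1}\rho_j^{-3},A_{j+1}\rho_j^3]$.

By (9), $|\psi_i|\le A_j\rho_j$ on $S$. By (8), replacing the products by the new features changes the matrix, in operator norm, by at most
$$17N_j^3(\delta A_j\rho_j)^5\le17N_j^3A_j^2\rho_j^8\cdot A_{j+1}\rho_j^{-3}\le17N_j^{-7}A_{j+1}\rho_j^{-3}\le\tfrac12A_{j+1}\rho_j^{-3}.$$
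This proves (9) at level $j+1$.

The new group uses $4N_{j+1}$ units. Each has at most 12 nonzero weights and offsets, of magnitude at most $\delta$. So the group adds at most 48 to the penalty, and there are fewer than $K$ such groups.

At level $r$ we have an $m\times m$ matrix whose least singular value is at least $m^{-15-3r/p}$. Hence $\epsilon y$ is a linear combination of the final features, with a coefficient vector of Euclidean norm at most
$$\epsilon\sqrt m\;m^{15+3r/p}\le m^{-1/p}.$$
Use this combination as the net input of the output unit. It has at most $4m$ weights, and adds at most 4 to the penalty. The depth is at most $K+r+1$. ∎

### 4.3 Proofs of the corollaries

Two lemmas show that $\beta_p/p$ is the best rate at which penalty can be exchanged for the logarithm of the gain.

**Lemma 9** *Let $0<p\le2$ and $R\ge1$. In a network with penalty at most $R$, every path sum is at most $e^{\beta_pR/p}$. If the depth is at most $\ell$, every path sum is also at most $(\ell+1)R^{\ell/p}$.*

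*Proof.* Fix a starting unit or input. Let $Y_j$ be the sum, over paths from it to $j$, of the products of the magnitudes of the weights. For each later unit $j$, Hölder's inequality gives $Y_j\le\|w_j\|_p\|Y_{<j}\|_q$. Therefore
$$\|Y_{\le j}\|_q\le\bigl\|(1,\|w_j\|_p)\bigr\|_q\,\|Y_{<j}\|_q\le\exp\bigl(\beta_p\|w_j\|_p^p/p\bigr)\|Y_{<j}\|_q.$$
Multiplying these inequalities proves the first claim. For the second, the matrix of the magnitudes of all the weights has Frobenius norm at most $R^{1/p}$, and a path has at most $\ell$ edges. ∎

**Lemma 10** *Fix $0<p<2$, $0<\gamma<1$ and $\eta>0$, and let $0<\epsilon<1$. A network whose outputs on $S$ are $\pm\tanh\epsilon$ can be extended to one whose outputs on $S$ have the same signs and magnitude at least $\gamma$. The extra penalty is at most $(p/\beta_p+\eta)\ln(1/\epsilon)+O(1)$.*

*Proof.* Choose $a>0$ such that $\rho=\|(1,a)\|_q>1$ and $a^p/\ln\rho<p/\beta_p+\eta$. The sequence $(\rho^{-1},\rho^{-2},\dots)$ has $\ell_q$ norm $1/a$. By duality, there are $c_1,\dots,c_J\ge0$ with
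$$\chi:=\sum_ic_i\rho^{-i}>1,\qquad\sum_ic_i^p\le(p/\beta_p+\eta)\ln\rho.$$
(For $p\le1$, take $J=1$ and $c_1$ slightly larger than $a$.)

Append $J$ units, each receiving the old output with weight 1. Then append units with outputs $h_t=\tanh(\sum_ic_ih_{t-i})$ for $t>J$. By symmetry we need only consider a positive old output. In that case $h_1=\dots=h_J\ge\epsilon/2$.

Choose $u_*>0$ so that $\tanh(\chi u)\ge u$ on $[0,u_*]$. By induction, $h_t\ge\epsilon\rho^{t-J}/2$ for as long as the right side is at most $u_*$. So after $\ln(1/\epsilon)/\ln\rho+O(1)$ units we reach an output of at least $u_*/\rho$. One more unit, with a bounded weight, raises this to $\gamma$. ∎

*Proof of Corollary 3.* Put $L=R/\ln(2n)$. Apply (1) and Theorem 1 with $G=e^{\beta_pR/p}$ and $\epsilon=\gamma/2$. Then $\Lambda=\Theta(R/\ln(2nR))$. Considering the cases $n\ge R$ and $n<R$ separately shows that $\ln\Lambda\sim\ln L$. This gives the upper bound.

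For the lower bound, fix $0<\eta<1$ and put $k=(1-\eta)\beta_pR/(3\log_3L)$. We apply Theorem 2 with $b=\lceil e^{k/K}\rceil$, choosing $K=3^r$ as follows.

- If $\ln(2n)\le\ln^2R$, let $K$ be the largest power of 3 that is at most $k/\sqrt{\ln\ln R}$. Here $\ln L\sim\ln R$, $K=O(R/\ln R)$ and $b=(\ln R)^{o(1)}$. Use case (a).
- If $\ln(2n)>\ln^2R$, let $K$ be the largest power of 3 that is at most $L$. Here $k/K=\Theta(\ln(2n)/\ln L)$ and $Kb=n^{o(1)}$. Use case (b).

In both cases the penalty is $o(R)$, $r\sim\log_3L$, and $k/K\to\infty$. Thus $\ln m\sim k$, and the number $\epsilon$ in Theorem 2 satisfies
$$\ln(1/\epsilon)\sim3rk/p\sim(1-\eta)\beta_pR/p.$$
By Lemma 10, for large $L$ we can reach margin $\gamma$ with total penalty at most $R$. Since $\eta$ was arbitrary, the lower bound follows. ∎

*Proof of Corollary 4.* Apply (1) and Theorem 1 with $G=(\ell+1)R^{\ell/p}$ and $\epsilon=\gamma/2$. As $R\to\infty$ we have $\Lambda\to\ell/p$, which gives the upper bound.

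For the lower bound, let $K=3^r$ be the largest power of 3 that is at most $\ell/\sqrt{\ln\ell}$. Define $\zeta$ by $\zeta K=(1-\eta)\ell/(3\log_3\ell)$, and put $b=\lceil R^\zeta\rceil$. For large $\ell$ we have $\zeta<1/7$ and
$$\zeta K\Bigl(16+\frac{3r+1}p\Bigr)<\frac{\ell'-1}p,\qquad\text{where }\ell'=\ell-K-r-1.\tag{10}$$
For large $R$, the networks of Theorem 2(a) have penalty at most $R/2$.

Append a chain of $\ell'$ units, each with weight $a=(R/(2\ell))^{1/p}$. Since $\tanh u\ge\min(u,1)/2$ for $u\ge0$, the last unit but one has output of magnitude at least
$$\tfrac12\min\{1,\ \epsilon(a/2)^{\ell'-1}\}.$$
By (10), this equals $1/2$ for large $R$. The last unit then has margin at least $\tanh(a/2)\ge\gamma$. We have shattered $b^K\ge R^{\zeta K}$ points. ∎

*Proof of Corollary 5.* For $R=(1-\eta)R_n$, Theorem 1 and Lemma 9 give
$$\log_2\mathcal N(H_p(R),\gamma/2)\le2^{(1-\eta+o(1))n}.$$
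Each member of the cover is within $\gamma/2$ of networks that compute, with margin $\gamma$, at most one Boolean function. There are $2^{2^n}$ Boolean functions, so the second claim follows.

For the first claim, let $K$ be the largest power of 3 that is at most $n/\sqrt{\ln\ln n}$, and let $s=\lceil n/K\rceil$. Then $Ks\sim n$. Apply Theorem 2(c), fixing the $Ks-n$ surplus inputs to 1. This affects only the first layer, whose offsets remain $O(bs)$. The penalty is $O(K2^{6s})=o(n\ln n)$, and
$$\ln(1/\epsilon)\sim(3\ln2/p)\,n\log_3n.$$
Lemma 10 completes the proof. ∎

### 4.4 Proof of Theorem 6

By Lemma 9, functions in $H_2(R)$ are $G$-Lipschitz in each coordinate with $G=e^{O(R)}$. For $H_2(R,\ell)$ we may take $G=(\ell+1)R^{\ell/2}$. Any two points of a $\gamma$-shattered set are then at $\ell_\infty$ distance at least $2\gamma/(nG)$. So the set has at most $(1+nG/\gamma)^n$ points, which gives both upper bounds.

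For the lower bounds, we use the fact that a wide layer can carry a large signal without saturating. Let $u$ be an affine function of the inputs and of existing units, whose coefficients have sum of squares at most 1. A *wire* for $u$ consists of $L$ layers of $N$ identical units. Each unit in its first layer has net input $AN^{-1/2}u$, and consecutive layers are fully connected with weights $A/N$.

For $p=2$, the penalty of a wire is at most $LA^2$. As $N\to\infty$, the sum of the outputs of its last layer, divided by $\sqrt N$, tends to $A^Lu$. So in the limit a later unit can receive $\sigma A^Lu$ at a penalty of $\sigma^2$.

Let $b=\lfloor(A^L/10)^{1/3}\rfloor$, and suppose that $b$ is large. Choose one point in each interval $I_a$ of Section 4.2, with label $y_a$. Build wires for the first input and for the constant 1. Use them to supply the net inputs of the $b+1$ units $g_0,g_{1/b},\dots,g_1$. These connections have penalty at most
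$$2(b+1)(8b^2/A^L)^2\le1.$$

Build a third wire for $u=b^{-1}\sum_ay_a\phi_a$. At each chosen point, $u$ has the correct sign and magnitude at least $1/(2b)$. Let the output unit receive $A^Lu$, which has magnitude at least $5b^2$. For large $N$, the network has margin at least $\gamma$. Its depth is $2L+2$, and its penalty for $p=2$ is at most $3LA^2+2$.

Taking $A=2$ and $L=\lfloor(R-2)/12\rfloor$ gives $b=e^{\Omega(R)}$. Taking $L=\lfloor\ell/2\rfloor-1$ and $A^2=(R-2)/(3L)$ gives $b=R^{\Omega(\ell)}$.

Finally, let $p>2$ and $L=1$, and fix $A$ as large as we wish. The network has depth 4. It has $O(N)$ nonzero weights and offsets, each of size $O(N^{-1/2})$. Its penalty therefore tends to zero as $N\to\infty$. ∎
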